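# A sharp threshold for the global convergence of a class of smoothing Newton-type methods for second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothing Newton-type methods for the monotone second-order cone complementarity problem (SOCCP) are usually analyzed under the assumption that the solution set is nonempty and bounded. Dong and Tang removed boundedness by using the regularization parameter $\mu^t$ with $t\le 1/2$. We prove that, in the standard Qi–Sun–Zhou scheme, $1/2$ is the exact threshold. We construct one solvable problem, given by a $C^\infty$ convex function of two variables, on which the iterates tend to infinity for every $t\in(1/2,1]$ and from every starting point. The only extra restriction is the inequality $\sigma+8\gamma<1$ on two constants of the algorithm. For $t\le1/2$, convergence to a nonzero solution is never superlinear. We also give convex semialgebraic examples that cover the Chen–Harker–Kanzow–Smale and Fischer–Burmeister smoothing functions and every product of second-order cones of total dimension at least four. They hold on open sets of starting points, for a small initial smoothing parameter and $\sigma\le3/4$. In one, the distance to the solution set tends to infinity. In the other, the solution set is compact and the iterates do not converge.

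**Keywords:** second-order cone complementarity problem; smoothing Newton-type method; global convergence; counterexample; semialgebraic function

**Mathematics Subject Classification:** 65K05, 90C33

## 1. Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_d}\subset\mathbb R^n$, where $\mathcal K^{n_i}=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{n_i-1}:x_1\ge\|\bar x\|\}$. The second-order cone complementarity problem (SOCCP) asks for a pair $(x,y)$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad x^Ty=0,\quad y=F(x).\tag{1.1}$$

In this paper $F:\mathbb R^n\to\mathbb R^n$ is always monotone and continuously differentiable. If $F$ is the gradient of a convex function $\Psi$, then (1.1) describes the minimizers of $\Psi$ over $\mathcal K$.

A large family of methods for (1.1) follows the scheme of Qi, Sun and Zhou [15] (e.g., [5, 11, 14]). The problem is written as a system $H(\mu,x,y)=0$ that is smooth for $\mu>0$, and damped Newton steps are taken while $\mu$ is steered towards a multiple of $\|H\|^2$. The usual theorem says that accumulation points are solutions, and that they exist if the solution set is nonempty and bounded.

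Several authors have removed the boundedness assumption for modified methods. Sun [17] did so for Lipschitz monotone nonlinear complementarity problems, at one endpoint of the range of a parameter. Huang, Hu and Han [10] treated symmetric cones. Dong and Tang [7] replaced the regularization parameter $\mu$ in the smoothing function of Chi and Liu [6] by $\mu^t$, and proved that the iterates are bounded on every solvable problem if $t\le1/2$. They note that their proof needs this restriction [7, Remark 5.1].

This leaves open whether the restriction belongs to the proof or to the method. In particular, does the classical choice $t=1$ really need a bounded solution set? Does some $t$ give both global convergence from solvability alone and fast local convergence? For Algorithm 3.1 below, which has a line search constant $\sigma$ and a constant $\gamma$ in the update of $\mu$, we prove the following.

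(i) There is one solvable problem on $\mathbb R^2_+$, with $F$ the gradient of a $C^\infty$ convex function, on which $\|x^k\|\to\infty$ for every $t\in(1/2,1]$ and **every starting point**, provided $\sigma+8\gamma<1$ (Theorem 5.1).

(ii) For $t\le1/2$, convergence to a nonzero solution is never superlinear (Theorem 4.2). Hence no $t\in(0,1]$ gives both desired properties.

(iii) For $n\ge4$, any $\mathcal K$, and a class of smoothing functions that includes the standard ones, there is a solvable convex semialgebraic problem on which the distance from the iterates to the solution set tends to infinity. This happens on an open set of starting points, for small $\mu_0$ and $\sigma\le3/4$ (Theorem 6.1).

(iv) Under the same conditions, the iterates can fail to converge on a convex semialgebraic problem whose solution set is nonempty and compact (Theorem 6.1). So the usual theorem cannot be strengthened to convergence of the whole sequence.

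The closest negative result that we know is due to Bolte and Pauwels [4]. They use oscillating level sets to build a smooth convex function with a bounded, nonconvergent trajectory of the continuous Newton flow. Our first construction also uses infinitely many scales, but it concerns the discrete method, escape to infinity, and all starting points. Mascarenhas [13] gave examples of divergence for line search methods, including Newton's method, outside the convex setting.

Result (iv) contrasts with gradient-related descent methods, whose bounded iterates converge on analytic or semialgebraic functions [1, 2]. Our results do not exclude other Newton-type designs. Solodov and Svaiter [16] obtain convergence from solvability by adding a projection step, and Lee and Wright [12] prove convergence of proximal Newton iterates under a Hölderian error bound.

Section 2 recalls the reformulation and Section 3 the methods. Sections 4 and 5 treat $t\le1/2$ and $t>1/2$. Section 6 contains the semialgebraic examples, and Section 7 concludes.

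We write $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive constants that do not depend on the iteration index and may change from line to line.

## 2. Reformulation of the SOCCP

On one block the Jordan product is $x\circ y=(x^Ty,\ x_1\bar y+y_1\bar x)$, with identity $(1,0,\dots,0)$. On $\mathbb R^n$ it is taken blockwise, and $\mathbf e$ denotes its identity. Thus $\langle x\circ y,\mathbf e\rangle=\langle x,y\rangle$ and $\langle\mathbf e,\mathbf e\rangle=d$.

Each $x\in\mathcal K$ has a unique square root in $\mathcal K$, and the square root is smooth on $\operatorname{int}\mathcal K$. For $\mu>0$, the Jacobian of $s\mapsto\sqrt{s^2+4\mu\mathbf e}$ has norm at most one; see [9].

Fix $t\in(0,1]$. Write $z=(\mu,x,y)$ and $\varepsilon=\mu^t$, and define

$$\phi_t(z)=(1+\varepsilon)(x+y)-\sqrt{(1-\varepsilon)^2(x-y)^2+4\mu\mathbf e},\qquad H(z)=\begin{pmatrix}\mu\\ y-F(x)\\ \phi_t(z)\end{pmatrix}.\tag{2.1}$$

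The function $\phi_t$ is the regularized Chen–Harker–Kanzow–Smale (CHKS) function of [7], and $\phi_1$ is that of [6]. If $H(z)=0$, then $(x,y)$ solves (1.1). In [7] the first component of $H$ may be a more general function $h(\mu)$. We use the standard choice $h(\mu)=\mu$ throughout.

**Lemma 2.1.** *Let $\mu>0$, $u=x+\varepsilon y-\phi_t(z)/2$ and $v=y+\varepsilon x-\phi_t(z)/2$. Then $H'(z)$ is nonsingular, and*

$$u,v\in\operatorname{int}\mathcal K,\qquad u\circ v=\mu\mathbf e,\qquad u-v=(1-\varepsilon)(x-y).\tag{2.2}$$

*Proof.* These facts are standard [7, 10]. With $s=(1-\varepsilon)(x-y)$ we have $u,v=(\sqrt{s^2+4\mu\mathbf e}\pm s)/2$, which gives (2.2).

A null vector of $H'(z)$ has the form $(0,a,b)$ with $b=F'(x)a$ and $(1+\varepsilon)\|a+b\|\le|1-\varepsilon|\,\|a-b\|$. Monotonicity gives $\|a-b\|\le\|a+b\|$, so $a=b=0$. □

## 3. Class of smoothing Newton-type methods

**Algorithm 3.1.**

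**Step 0.** Choose $\delta,\sigma,\gamma\in(0,1)$, $\mu_0\ge\gamma$ and $\nu\in\{1,2\}$, with $\sigma<2(1-\gamma)$ if $\nu=1$. Choose $(x^0,y^0)\in\mathbb R^{2n}$ and set $k=0$.

**Step 1.** Put $r_k=\|H(z^k)\|$ and $\zeta_k=\gamma\min\{1,r_k^2\}$.

**Step 2.** Solve $H'(z^k)\Delta z^k=-H(z^k)+(\zeta_k,0,0)$.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with $\|H(z^k+\alpha\Delta z^k)\|^2\le(1-\sigma\alpha^\nu)r_k^2$.

**Step 4.** Set $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$ by one and return to Step 1.

The line search is that of [15] for $\nu=1$ and that of [7] for $\nu=2$. A step is *full* if $\alpha_k=1$ and *damped* otherwise.

We often omit the index $k$ and mark the next iterate by a superscript $+$. We write

$$\tilde x=x+\Delta x,\quad \tilde y=y+\Delta y,\quad \tilde r=\|H(z+\Delta z)\|,\quad\theta=\zeta/\mu,\quad\tau=t(1-\theta).$$

Since $\mu^+=(1-\alpha)\mu+\alpha\zeta$, induction gives $0<\zeta^+\le\zeta\le\mu^+\le\mu\le r$. In particular,

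$$0<\theta\le1,\qquad 1-\theta^+\ge(1-\alpha)(1-\theta).\tag{3.1}$$

The derivative of $\|H\|^2$ along $\Delta z$ is $-2r^2+2\mu\zeta\le-2(1-\gamma)r^2$. So the algorithm is well defined and generates an infinite sequence.

**Lemma 3.1.** *We have $\tilde y=F(x)+F'(x)\Delta x$ and*

$$v\circ(\tilde x+\varepsilon\tilde y-\tau\varepsilon y)+u\circ(\tilde y+\varepsilon\tilde x-\tau\varepsilon x)=(1+\theta)\mu\mathbf e.\tag{3.2}$$

*Proof.* The first identity is the second block of Step 2. Along $\Delta z$, the derivatives of $\mu$, $\varepsilon$ and $\phi_t$ are $(\theta-1)\mu$, $-\tau\varepsilon$ and $-\phi_t$. Hence the derivative of $u$ is $\tilde x+\varepsilon\tilde y-\tau\varepsilon y-u$, and similarly for $v$. Now differentiate $u\circ v=\mu\mathbf e$. □

The next result adapts the argument of [7, Theorems 5.1 and 5.2] to all $t\in(0,1]$. Write $\xi^k=(x^k,y^k)$.

**Theorem 3.1.** *Suppose that (1.1) has a solution $\xi^*=(x^*,y^*)$. Then $r_k\to0$ and*

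$$\langle\xi^k,\xi^k-\xi^*\rangle\le C\,(r_k/\varepsilon_k+\varepsilon_k)(1+\|\xi^k\|).\tag{3.3}$$

*Proof.* By (2.2), $\langle u-x^*,v-y^*\rangle\le d\mu\le dr$. Expanding the left side gives

$$(1+\varepsilon^2)\langle x-x^*,y-y^*\rangle+\varepsilon\langle\xi,\xi-\xi^*\rangle+O\big((r+\varepsilon^2)(1+\|\xi\|)\big).$$

By monotonicity, $\langle x-x^*,y-y^*\rangle\ge-r\|x-x^*\|$. This proves (3.3).

Suppose that $\inf r_k>0$. Then $\inf\zeta_k>0$, and by (3.3) the iterates stay in a compact subset of $\{\mu>0\}$. There the directions are bounded, and

$$\|H(z+\alpha\Delta z)\|^2\le(1-2(1-\gamma)\alpha)r^2+o(\alpha)$$

uniformly as $\alpha\to0$. Hence $\inf\alpha_k>0$. This forces $r_k\to0$, a contradiction. □

Consequently, on a solvable problem and for all large $k$,

$$\zeta=\gamma r^2\le\mu\le r<1.\tag{3.4}$$

## 4. Convergence analysis for $t\le1/2$

The first assertion below is due to Dong and Tang. The second is the usual Tikhonov selection argument [8, Section 12.2].

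**Theorem 4.1.** *Suppose that (1.1) is solvable. If $t\le1/2$, then $\{\xi^k\}$ is bounded. If $t<1/2$, then it converges to the solution of least norm.*

*Proof.* By (3.4), $r/\varepsilon\le\gamma^{-t}r^{1-2t}$, so (3.3) gives boundedness.

Let $t<1/2$ and let $\xi^*$ be a solution of least norm. Any accumulation point $\bar\xi$ is a solution, and $\langle\bar\xi,\bar\xi-\xi^*\rangle\le0$ by (3.3). Thus

$$\|\bar\xi-\xi^*\|^2=2\langle\bar\xi,\bar\xi-\xi^*\rangle+\|\xi^*\|^2-\|\bar\xi\|^2\le0.\qquad\square$$

**Theorem 4.2.** *Let $t\le1/2$, and suppose that $\xi^k$ converges to a solution $\xi^*\ne0$. Then $\liminf\mu_{k+1}/\mu_k>0$. In particular, neither $r_k$ nor $\|z^k-(0,\xi^*)\|$ tends to zero R-superlinearly.*

*Proof.* Suppose that $\mu^+/\mu\to0$ along a subsequence. A damped step has $\mu^+\ge(1-\delta)\mu$. So along the subsequence the steps are eventually full, $\tau\to t$ and $\varepsilon^+=o(\varepsilon)$. The two brackets in (3.2) therefore equal

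$$u^++\varepsilon\big((1-t)y^*+o(1)\big)+O(r^+)\quad\text{and}\quad v^++\varepsilon\big((1-t)x^*+o(1)\big)+O(r^+).$$

Take the inner product of (3.2) with $\mathbf e$. Since $u\to x^*$, $v\to y^*$, $\langle v,u^+\rangle\ge0$ and $\langle u,v^+\rangle\ge0$, we get

$$\varepsilon\big((1-t)\|\xi^*\|^2+o(1)\big)\le2d\mu+Cr^+.$$

As $\mu=o(\varepsilon)$, this gives $r^+\ge c\varepsilon$. Then $\mu^+\ge\gamma(r^+)^2\ge c\mu^{2t}\ge c\mu$, a contradiction.

Hence $\mu_k$ is bounded below by a geometric sequence, and so are $r_k$ and $\|z^k-(0,\xi^*)\|$. □

**Remark 4.1.** The superlinear rate in [7, Theorem 5.4] is stated under the hypothesis that $H$ is semismooth at the limit. At a nonzero solution, $\|\phi_t(\mu,x^*,y^*)\|$ is of exact order $\mu^t$ for $t<1$. So $H$ is not locally Lipschitz there, and that hypothesis fails.

## 5. Divergence analysis for $t>1/2$

Let $\mathcal K=\mathbb R^2_+=\mathcal K^1\times\mathcal K^1$ and write $x=(p,w)$. Fix a convex $C^\infty$ function $\kappa$ with $\kappa(s)=0$ for $s\le-1$ and $\kappa(s)=s$ for $s\ge1$. Put

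$$a_j=1/j!,\qquad L_j=2^{-j^3},\qquad g_j=L_{j+1}/L_j.$$

Define $\Psi(p,w)=E(p)+G(p,w)$ by $E(0)=0$ and

$$E'(p)=\sum_{j\ge2}L_jg_j^2\,\kappa\Big(\frac{p-a_j}{g_j^2}\Big),\qquad G(p,w)=\sum_{j\ge2}L_{j+3}\,\kappa\Big(\frac{8p}{a_j}-13+e^{-w}\Big).\tag{5.1}$$

Both series converge locally uniformly together with all their derivatives. Since $\kappa$ is convex and nondecreasing, $E$ and $G$ are convex.

Let $F=\nabla\Psi$. Then $F_1>0$ for $p>0$, and $F(0,w)=0$ for $w\ge0$. So the solutions of (1.1) are the pairs $((0,w),0)$ with $w\ge0$.

**Theorem 5.1.** *Let $t\in(1/2,1]$ and $\sigma+8\gamma<1$. For the problem defined by (5.1), and for every $\delta\in(0,1)$, $\nu\in\{1,2\}$, $\mu_0\ge\gamma$ and $(x^0,y^0)\in\mathbb R^4$, Algorithm 3.1 generates a sequence with $w_k\to\infty$. In particular, the sequence has no accumulation point.*

The values $\sigma=10^{-3}$ and $\gamma=10^{-4}$ used in [7] satisfy the hypothesis.

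The mechanism is as follows. Up to smoothing, $E'$ is piecewise linear, and a Newton step in $p$ jumps from one piece to the next. At the landing points, $G$ depends on $w$ only through a small multiple of $e^{-w}$, so the Newton step in $w$ is $+1$. For $t>1/2$ the regularization is too weak to oppose this. Most of the proof shows that no starting point and no pattern of damped steps avoids this drift.

### 5.1. Levels

Put $b_j=a_j+g_j/a_j^2$. For large $j$, say that $p$ has *level* $j$ if $b_j\le p<b_{j-1}$, and then set $\lambda=L_j$. Set $\lambda=0$ if $p\le0$. Define

$$I_j=[b_j,\ a_{j-1}-g_{j-1}^2],\qquad B_j=(a_j-g_j^2,\ b_j),\qquad D_j=(\tfrac54a_j,\ \tfrac74a_j)\subset I_j.$$

Level $j$ is $I_j\cup B_{j-1}$. The scales satisfy

$$a_{j+1}/a_j\to0,\qquad a_j=g_j^{o(1)},\qquad g_j=L_j^{o(1)},\qquad L_{j+i}=L_j^{1+o(1)}\ \text{ for fixed } i.\tag{5.2}$$

For $p>0$ let $\mathcal N(p)=p-E'(p)/E''(p)$.

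**Lemma 5.1.** *We have $F_2\le0\le F_1$ everywhere. Now let $e^{-w}\le2$. Then $|F_2|\le F_1$, and $F$ and $F'$ vanish if $p\le0$. For large $j$ the following hold.*

*(a) On $[a_j+g_j^2,\,a_{j-1}-g_{j-1}^2]$ we have $E'(p)=\Lambda_j(p-\pi_j)$, where $L_j\le\Lambda_j\le2L_j$ and $a_j-\pi_j=(1+o(1))g_ja_j$.*

*(b) $\mathcal N$ is nondecreasing. On level $j$ we have $\pi_j\le\mathcal N(p)\le p$, $L_j\le E''\le2L_{j-1}$ and $\|F\|\le CL_{j-1}$.*

*(c) On level $j$,*

$$0\le G_p,\,G_{pp}\le L_{j+2},\qquad |G_{pw}|\le L_{j+2}e^{-w},\qquad L_{j+4}e^{-w}\le-G_w\le G_{ww}\le L_{j+2}e^{-w}.$$

*If moreover $p\notin D_j$, then $G_{pw}=0$ and $G_{ww}=-G_w$.*

*Proof.* The opening statements follow by termwise differentiation. In (a), $E'(p)=\sum_{i\ge j}L_i(p-a_i)$. In (b), $\mathcal N'=E'E'''/(E'')^2\ge0$, and only terms with $i\ge j-1$ contribute to $E'$.

In (c), the argument of $\kappa$ in the $i$th term of $G$ is at most $-1$ for $p\le\frac54a_i$, and at least $1$ for $p\ge\frac74a_i$. So the terms with $i<j$ vanish, and those with $i>j$ lie in the linear range of $\kappa$. The upper bounds follow from $L_{j+3}/a_j^2=o(L_{j+2})$. The lower bound comes from the term $i=j+1$. □

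For the rest of this section fix one run of the algorithm, and put

$$\eta=(2t-1)/100.$$

By Theorem 3.1, $r_k\downarrow0$. All statements are meant for sufficiently large $k$, and $o(1)$ refers to $k\to\infty$. Note that $\mu\le\varepsilon\le r^t\le\sqrt r$. With $u,v$ from Lemma 2.1, put $W_i=v_i/u_i=\mu/u_i^2$.

**Lemma 5.2.** *We have $w\ge-r$, $p\to0$, and*

$$\|y\|\le r^{1-o(1)},\qquad|u_i-x_i|\le r,\qquad u_i\ge\gamma r/4,\qquad W_i\le16/\gamma.\tag{5.3}$$

*If $\lambda>r^3$ and $j$ is the level, then*

$$p\ge a_j\ge r^{o(1)},\qquad g_j\ge r^{o(1)},\qquad F_1+\varepsilon p\le2\mu/p+2r\le4r/p.\tag{5.4}$$

*Proof.* Recall that $\|y-F(x)\|\le r$ and $\|\phi_t\|\le r$. Since $y_2\le r$ and $u_2>0$, we get $w\ge-r$. If $p\le0$, then $F=0$, and in the same way $p\ge-r$.

If $p>0$, then $u_1\ge p-r$ and $v_1\ge F_1+\varepsilon p-2r$. Since $u_1v_1=\mu\to0$ and $F_1\ge E'(p)$, it follows that $p\to0$. The same two inequalities and (5.2) give (5.4).

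If $\lambda\le r^3$, then $\|F\|\le r^2$ by Lemma 5.1. So $\|y\|\le r^{1-o(1)}$ in all cases, and hence $|u_i-x_i|\le r$.

If $u_i\ge v_i$, then $u_i\ge\sqrt\mu\ge\sqrt\gamma\,r$ and $W_i\le1$. Otherwise $u_i<\sqrt\mu$, so $|x_i|\le2\sqrt r$ and $\varepsilon|x_i|\le r$. Also $F_i\le r$, because $F_2\le0$, and for $i=1$ the bound on $|p|$ forces $\lambda\le r^3$. Thus $v_i\le4r$. The last two bounds in (5.3) now follow from $u_iv_i=\mu\ge\gamma r^2$. □

### 5.2. The Newton point

Write $\tilde x=(\tilde p,\tilde w)$. Dividing the $i$th component of (3.2) by $u_i$ gives

$$\tilde y_i=A_i(T_i-\tilde x_i),\qquad A_i=\frac{W_i+\varepsilon}{1+\varepsilon W_i},\qquad T_i=\frac{(1+\theta)W_iu_i+\tau\varepsilon(x_i+W_iy_i)}{W_i+\varepsilon}.\tag{5.5}$$

Note that $\varepsilon\le A_i\le W_i+\varepsilon$. If $p\le0$, then $\tilde y=0$ and $\tilde x=T$.

**Lemma 5.3.** *We have*

$$T_i=(1+O(r^\eta))\,u_i\,\frac{(1+\theta)W_i+\tau\varepsilon}{W_i+\varepsilon},\qquad \tilde x_i=T_i\big(1+O(\|\tilde y\|u_i/r^2)\big).\tag{5.6}$$

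*In particular, $T_i>0$ and $\tau u_i/2\le T_i\le3u_i$. On level $j$ we have $\Delta p=O(1)$ and*

$$\tilde y_1=E''(p)\,(\tilde p-\mathcal N(p))+O(L_{j+2}),\qquad\tilde y_2=O(L_{j+2}),\tag{5.7}$$

$$\tilde p=\frac{A_1T_1+E''\mathcal N(p)+O(L_{j+2})}{A_1+E''}\ \ge\ \min\{T_1,a_j/2\},\tag{5.8}$$

$$(A_2+G_{ww})\Delta w=A_2(T_2-w)-G_w-G_{pw}\Delta p.\tag{5.9}$$

*If moreover $p\notin D_j$, then*

$$\tilde w=\frac{A_2T_2+G_{ww}\,(w+1)}{A_2+G_{ww}}>0.\tag{5.10}$$

*Proof.* By (5.3), $x_i+W_iy_i$ differs from $u_i$ by at most $r^{1-o(1)}$. If $u_i\ge r^{1-2\eta}$, this error is at most $r^\eta u_i$. Otherwise $W_iu_i\ge\gamma r^{1+2\eta}$, and $\varepsilon$ times the error is at most $r^\eta W_iu_i$. This proves the first part of (5.6). It implies $A_iT_i\ge v_i/2\ge\gamma r^2/(2u_i)$, so the second part follows from (5.5).

Equation (5.9) is (5.5) for $i=2$, with $\tilde y=F+F'\Delta x$. Write

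$$\Delta w=\Delta_0-\frac{G_{pw}\Delta p}{A_2+G_{ww}},\qquad\text{where }|\Delta_0|\le|T_2-w|+1\le C(1+|w|).$$

By Lemma 5.1(c), $G_{pw}\Delta_0$ and $G_{ww}\Delta_0$ are $O(L_{j+2})$. Therefore $\tilde y_1=E'+(E''+Q)\Delta p+O(L_{j+2})$, where

$$Q=G_{pp}-G_{pw}^2/(A_2+G_{ww})\in[0,L_{j+2}]$$

by the convexity of $G$. Comparing with (5.5) gives first $\Delta p=O(1)$, and then (5.7) and the equality in (5.8). The inequality in (5.8) holds because $E''\mathcal N(p)+O(L_{j+2})\ge E''a_j/2$. Finally, (5.10) follows from (5.9) and Lemma 5.1(c). □

**Lemma 5.4.** *Eventually $w\le r^{-\eta}$ and $\tilde w\le r^{-\eta}$.*

*Proof.* Since $r_k\downarrow0$, it suffices to show that $\tilde w\le\max\{w,r^{-\eta}\}$. If $p\le0$, the terms involving $G$ below are absent.

Let $w<r^{-\eta}/4$. By (5.9) and Lemma 5.1(c),

$$\tilde w\le\max\{3u_2,w+1\}+C\min\{L_{j+2}/\varepsilon,\ L_{j+2}/L_{j+4}\}.$$

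The minimum is at most $1$ if $L_{j+2}\le\varepsilon$. Otherwise $\lambda>r^3$, and it is at most $r^{-o(1)}$. So $\tilde w\le r^{-\eta}$.

Let $w\ge r^{-\eta}/4$. Then $W_2=o(\varepsilon)$. Since $1-\tau\ge\theta\ge\gamma r$,

$$(W_2+\varepsilon)(T_2-w)=W_2\big((1+\theta)u_2-w+\tau\varepsilon y_2\big)-(1-\tau)\varepsilon w\le-\theta\varepsilon w/2\le-\gamma r^2w/2.$$

The other terms on the right of (5.9) are $O(e^{-w})=o(r^2)$. Hence $\Delta w<0$. □

Put $Y=\|\tilde y\|+\|F(\tilde x)\|$.

**Lemma 5.5.** *Suppose that $\tilde x>0$ componentwise. Then*

$$\tilde r\le\min\Big\{\sqrt{8\gamma}\,r,\ \frac{Cr^2}{\min_i\tilde x_i}\Big\}+C(Y+r^{1+2\eta}),\qquad Y\le\lambda^{1-o(1)}+r^2.\tag{5.11}$$

*There is a constant $c_0>0$ such that the step is full if also $Y\le c_0r$. Moreover, if $p\in I_j\setminus D_j$ and $\tilde p\le\max I_j$, then*

$$Y\le C\big(\min\{A_1,L_j\}\,|T_1-\pi_j|+L_{j+1}\big).\tag{5.12}$$

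*Proof.* The function $a+b-\sqrt{(a-b)^2+4\zeta}$ is $2$-Lipschitz in each of $a$ and $b$. At $a>0$, $b=0$, its absolute value is at most $\min\{2\sqrt\zeta,2\zeta/a\}$. Also $\zeta^t\|\tilde x\|\le Cr^{2t-\eta}\le Cr^{1+2\eta}$ by Lemma 5.4. This proves the bound on $\tilde r$. The criterion for a full step follows since $8\gamma<1-\sigma$.

By (5.7), $\|\tilde y\|\le CL_{j-1}$. By (5.8), $\tilde p\le7\max\{p,r\}$. So either $\tilde p$ has level at least $j-1$, or $\tilde p\le7r$ and $\|F(\tilde x)\|\le r^2$. This gives the bound on $Y$, also in the case $p\le0$.

For (5.12), Lemma 5.1(a),(c) and (5.7) give $Y\le C(\Lambda_j|\tilde p-\pi_j|+L_{j+1})$. Now use (5.8) with $\mathcal N(p)=\pi_j$. □

We record three consequences.

First, if $\lambda\le r^3$, then $\|\tilde y\|\le r^{3-o(1)}$. So (5.6) and Lemma 5.4 give

$$\tilde x_i=(1+O(r^\eta))T_i>0,\tag{5.13}$$

and the step is full. Thus (5.4) holds at every damped step.

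Second, $\tilde p>0$ always, and the step is full when $p\le0$. So $p_k>0$ for all large $k$. The level $j_k$ is then defined and tends to infinity.

Third, we have

$$L_{j+1}=o(r)\quad\text{when }p\in I_j\text{ and }\lambda>r^3,\tag{5.14}$$

because (5.4) gives $r\ge pF_1/4\ge a_jL_j(b_j-a_j)/4=L_{j+1}/(4a_j)$.

### 5.3. The regularization becomes negligible

Call an iterate *lagging* if $r>\lambda^{1-3\eta}$. At a lagging iterate $\lambda\le r^{1+3\eta}$. Hence $\|\tilde y\|\le r^{1+2\eta}$, and $Y\le2r^{1+2\eta}$ if $\tilde x>0$.

**Lemma 5.6.** *(a) A run of consecutive damped steps raises the level by at most one. In particular, there are infinitely many full steps.*

*(b) A full step raises the level by at most one.*

*Proof.* (a) *The case $t=1$.* Here $W_1\ge\varepsilon$ and $\tau=1-\theta$. At a damped step from level $j$, (5.6) and (5.4) give

$$p-o(g_j)\le T_1\le(1+\theta)p+o(g_j).$$

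Thus $\tilde p\ge a_j-O(g_j)$ by (5.8). Suppose that $p^+<b_j$. Since $\alpha\le\delta$, this forces $p-a_j=O(g_j/a_j^2)$, so $p\in I_j\setminus D_j$. Using $A_1\le C\mu/p^2$ and $\mu\theta=\gamma r^2$, we get

$$A_1|T_1-\pi_j|\le C\big(r^2/a_j+rg_j/a_j^4\big)=o(r).$$

By (5.12) and (5.14) the step is full, a contradiction. So damped steps never raise the level.

*The case $t<1$.* At a damped step, (5.4) gives $W_1/\varepsilon=\mu^{1-t}/u_1^2\to0$. Hence

$$A_1\le2\varepsilon,\qquad T_1\le(t+o(1))p,\qquad F_1+\varepsilon p/2\le2r.\tag{5.15}$$

Also $p^+\ge(1-\alpha)p\ge(1-\delta)p$.

Suppose that a damped run leads from a level below $j$ to a level above $j$. Then it crosses $[2a_j,a_{j-1}/2]$ through consecutive iterates of this interval. Since $a_{j-1}/a_j=j$, the step sizes between the first and the last of these iterates sum to at least $c\log j$.

At each of these iterates $\tilde x>0$ and the full step is rejected. So (5.15), (5.12) and (5.14) give

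$$(L_j+\varepsilon)p/4\le r\le C\min\{\varepsilon,L_j\}\,p.$$

Thus $cL_j\le\varepsilon\le CL_j$ at all of them. It also follows that $\theta\le C\mu^{2t-1}\le1/2$, so $\mu^+\le(1-\alpha/2)\mu$. Then $\varepsilon$ decreases by a factor of at least $j^c$ during the crossing. For large $j$ this is a contradiction.

In both cases the last assertion of (a) follows from $j_k\to\infty$.

(b) It suffices to show that $\tilde p\ge ca_j$. By (5.3), $u_1\ge\max\{p-r,\gamma r/4\}\ge cp$. So (5.6) and (5.8) give the claim if $t=1$, or if $1-\theta$ is bounded away from zero. Assume therefore that $t<1$ and $\theta>1/2$.

If the iterate is not lagging, then $\lambda>r^3$ and $A_1\le2\varepsilon\le Cr^{2t}\le\lambda\le E''$. So (5.8) gives $\tilde p\ge a_j/4$.

If it is lagging, consider the damped run, possibly empty, between the previous full step and this one. By (a), every iterate of that run has level at least $j-1$, and its residual is at least the present one. By Lemma 5.5, the full step would have been accepted there if $\tilde x>0$. So each of these iterates lies in a zone $D_i$.

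In $D_i$ we have $\mathcal N(p)\le\frac45p$. With (5.15) this gives $(1-\delta)p\le p^+\le(1-c\alpha)p$. Hence the run stays in a single zone, and its step sizes have a bounded sum. Just after a full step, $\theta=(r^+/r)^2\le1-\sigma$. Now (3.1) shows that $1-\theta\ge c$ at the present iterate. □

**Lemma 5.7.** *Suppose that step $k$ is full. Let $l\ge k$ be the first index such that $z^l$ is not lagging or $r_l\le r_k^{1+\eta/4}$. Then $l-k\le C\log\log(1/r_k)$.*

*Proof.* Put $s=\min\{u_1,u_2\}$ and $q=r/s$. By (5.3), $q\le4/\gamma$. Call an iterate *small* if $s\le2r^{1-\eta}$.

We claim that at a small lagging iterate the step is full and

$$q^+\le\min\{(1-c)q,\ Cq^2\}.\tag{5.16}$$

If $u_i\le r^{1-2\eta}$, then $\varepsilon/W_i=O(r^\eta)$, so $T_i\ge(1-O(r^\eta))u_i$. Otherwise, by (5.6) and Lemma 5.4,

$$T_i\ge\tfrac14\min\{u_i,\ \mu^{1-t}/u_i\}\ge\tfrac14r^{1-2\eta}\ge s.$$

So $T_i\ge(1-O(r^\eta))s$ for both $i$.

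The same bound holds for $\tilde x_i$. If $\lambda\le r^3$, this follows from (5.13). If $\lambda>r^3$, then $s=u_2$ by (5.4), and it follows from (5.8) for $i=1$ and from (5.6) for $i=2$.

By Lemma 5.5 the step is full, and $r^+\le Cr^2/s$. By (2.2),

$$u_i^+\ge(1-\varepsilon^+)(\tilde x_i-\tilde y_i)\ge(1-O(r^\eta))s.$$

Together with $r^+\le\sqrt{1-\sigma}\,r$, this proves (5.16).

Now let $k\le m<l-1$, and suppose that step $m$ is full. Since $r_{m+1}>r_m^{1+\eta/4}$, (5.11) shows that some component of $x^{m+1}$ is less than $r_m^{1-\eta/2}$. Hence

$$s_{m+1}\le2r_m^{1-\eta/2}\le2r_{m+1}^{1-\eta}.$$

So $z^{m+1}$ is small and lagging, and step $m+1$ is full. By induction, all iterates strictly between $k$ and $l$ are small.

These iterates satisfy $q\ge r^\eta/2\ge r_k^{2\eta}/2$. By (5.16), $q$ decreases doubly exponentially after a bounded number of steps. The bound on $l-k$ follows. □

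**Lemma 5.8.** *Eventually $r\le\lambda^{1-4\eta}$ and $\varepsilon\le\lambda^{1+\eta}$.*

*Proof.* Define $\Gamma_k>0$ by $r_k=\lambda_k^{\Gamma_k}$, that is, $\Gamma_k=\log_2(1/r_k)/j_k^3$. Let step $k$ be full and take $l$ from Lemma 5.7. Let $k'\ge\max\{l,k+1\}$ be the first index of a full step.

If $z^k$ is not lagging, then $l=k$. If it is lagging, then $l-k=O(\log j_k)$. By Lemma 5.6, in both cases $j_m\le(1+o(1))j_k$ for $k\le m\le k'$, and $j_{k'}\le j_l+2$. Since the residuals decrease,

$$\Gamma_m\ge(1-o(1))\Gamma_k\quad(k\le m\le k'),\qquad\Gamma_{k'}\ge\min\{(1+\eta/5)\Gamma_k,\ 1-3\eta-o(1)\}.$$

Iterating the passage from $k$ to $k'$ gives $\liminf\Gamma_m\ge1-3\eta$. This proves the first bound.

Given $m$, let $k<m$ be the last index of a full step. Then $\mu_m\le r_k^2$ and $j_m\le j_k+2$. Thus

$$\varepsilon_m\le\lambda_m^{2t(1-3\eta)-o(1)}\le\lambda_m^{1+\eta},$$

because $2t=1+100\eta$ and $\eta\le1/100$. □

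### 5.4. Proof of Theorem 5.1

By Lemma 5.8, $\lambda>r^3$ and $A_1\le5\varepsilon/a_j^2=o(g_j^2L_j)$ on level $j$. So (5.8) becomes

$$\tilde p=\mathcal N(p)+O(g_j^2).\tag{5.17}$$

**Part 1.** We show that eventually no iterate lies in a zone $D_j$, the level never decreases, and the step sizes taken on level $j$ sum to $O(j\log j)$.

Suppose first that some sufficiently late iterate lies in an interval $I_j$. At any such iterate, (5.17) and Lemma 5.1(a) give

$$\tilde p=\pi_j+O(g_j^2)\in I_{j+1}\setminus D_{j+1}.$$

If $p\notin D_j$, the step is full by (5.12) and (5.14). If $p\in D_j$ and the step is damped, then $p^+\in I_j$, since $\alpha\le\delta$. By Lemma 5.6(a), a full step is eventually taken from $I_j$. From then on there is exactly one step per level, and it starts outside the zones $D_i$.

Otherwise all late iterates lie in $\bigcup_jB_j$, which misses the zones $D_i$. On $B_j$ we have

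$$\mathcal N(p)\le\pi_j,\qquad g_ja_j/2\le p-\pi_j\le2g_j/a_j^2.$$

So (5.17) gives $p^+-\pi_j\le(1-\alpha/2)(p-\pi_j)$. Hence $p$ decreases, and the step sizes taken in $B_j$ sum to $O(\log(1/a_j))=O(j\log j)$.

**Part 2.** We now follow $w$. Put $\omega=w-y_2$ and $\tilde\omega=\tilde w-\tilde y_2$. By (2.2), $u_2\ge(1-\varepsilon)\omega$.

Consider a late iterate with $w\le j^{5/2}$. Then (5.10) holds, and $G_{ww}\ge\lambda^{1+o(1)}$ by Lemma 5.1(c). There are two cases.

(A) $W_2\le\lambda^{1+\eta/2}$. Then $A_2\le2\lambda^{1+\eta/2}$, so $\Delta w=1+o(1)$ by (5.10). Consequently $\tilde\omega=\omega+1+o(1)>0$.

(B) $W_2>\lambda^{1+\eta/2}$. Then $u_2^2\le\varepsilon/W_2\le\lambda^{\eta/2}$. By (5.6),

$$(1-C\lambda^{\eta/2})u_2\le T_2\le w+1.$$

So $T_2\le\tilde w\le w+1$ by (5.10), and $\tilde y_2\le0$ by (5.5). Consequently $\tilde\omega\ge T_2>0$.

In both cases

$$\Delta w\le2,\qquad\tilde\omega>0,\qquad\tilde\omega\ge(1-C\lambda^{\eta/2})\,\omega.\tag{5.18}$$

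If $w_k>j_k^2$ for all large $k$, there is nothing to prove. Otherwise choose a late index with $w\le j^2$. By Part 1, (5.18) and induction, all later iterates satisfy $w_k\le Cj_k^2\log j_k\le j_k^{5/2}$. So (5.18) holds for all of them.

After the next full step, $\omega$ is positive. From then on

$$\omega_{k+1}\ge(1-C\alpha_k\lambda_k^{\eta/2})\,\omega_k,$$

and $\sum_k\alpha_k\lambda_k^{\eta/2}<\infty$ by Part 1. Thus $\omega_k$, and hence $u_2$, is bounded away from zero.

This excludes case (B) for large $k$. Therefore $w_{k+1}=w_k+(1+o(1))\alpha_k$. Since infinitely many steps are full, $w_k\to\infty$. □

## 6. Semialgebraic examples

The function (5.1) is infinitely flat at the solutions, and the iterates stay close to the solution ray. We now show that the failure depends on neither feature, and that it is not specific to $\phi_t$.

In this section, Algorithm 3.1 is run with a general smoothing function $\phi$ in place of $\phi_t$ in (2.1). The notation introduced in Section 5 is no longer in force.

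**Assumption 6.1.** The function $\phi$ is continuously differentiable for $\mu>0$. There are $t\in(1/2,1]$, $c_\phi\ne0$ and $C,\beta>0$ such that, whenever $x\in\mathbf e+\mathcal K$ and $C\|x\|^\beta(\mu^t+\|y\|)\le1$,

$$\|\phi-c_\phi y\|+\|\phi'_x\|+\mu\|\phi'_\mu\|\le C\|x\|^\beta(\mu^t+\|y\|^2),\qquad\|\phi'_y-c_\phi I\|\le C\|x\|^\beta(\mu^t+\|y\|).$$

**Remark 6.1.** The assumption holds for $\phi_t$ with $t>1/2$. It holds with $t=1$ for the CHKS and Fischer–Burmeister functions

$$x+y-\sqrt{(x-y)^2+4\mu^i\mathbf e},\qquad x+y-\sqrt{x^2+y^2+2\mu^i\mathbf e}\qquad(i=1,2).$$

Indeed, each of these has the form $P_1-\sqrt{P_2}$, with $P_1,P_2$ polynomial in $(\varepsilon,\mu,x,y)$. At $(\varepsilon,\mu,y)=0$ we have $P_2=x^2$, $\phi=0$ and $\phi_y'=c_\phi I$ for all $x\in\operatorname{int}\mathcal K$, where $c_\phi$ is $1$ or $2$.

If $x\in\mathbf e+\mathcal K$, then $x^2\in\mathbf e+\mathcal K$. The derivatives of the square root are continuous and semialgebraic on the closed set $\mathbf e/2+\mathcal K$, so they grow at most polynomially [3, Proposition 2.6.2]. Taylor's formula in $(\varepsilon,\mu,y)$ gives the estimates.

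**Theorem 6.1.** *Let $n\ge4$, let $\mathcal K\subset\mathbb R^n$ be any product of second-order cones, and let $\phi$ satisfy Assumption 6.1. For each of (a) and (b) below, there are a convex semialgebraic $C^2$ function $\Psi$ on $\mathbb R^n$, a nonempty open set $U\subset\mathbb R^{2n}$ and $\bar\mu>0$ with the following property.*

*If $F=\nabla\Psi$, $\sigma\le3/4$, $\mu_0\le\bar\mu$ and $(x^0,y^0)\in U$, then Algorithm 3.1 is well defined, every step is full, $r_{k+1}\le r_k/2$ for all $k$, and respectively:*

*(a) the solution set is a ray, and the distance from $(x^k,y^k)$ to it tends to infinity;*

*(b) the solution set is nonempty and compact, and $\{x^k\}$ does not converge.*

*Proof.* We prove (a) in Parts 1–3 and give the changes for (b) in Part 4.

**Part 1. The function.** Choose an integer $q\ge\max\{10,2\beta\}$ with $t(2q-3)\ge q+7$. For an integer $m\ge3$ put

$$N=mq-1,\qquad S=\Big(1-\frac1{N-1}\Big)^m.$$

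As $m\to\infty$, $S\to e^{-1/q}$. So we can fix $m$ with

$$\frac1{q+1}<1-S<\frac1q.\tag{6.1}$$

In particular $S^{q-1}<1/2$. Choose rationals $b_1,b_2$ with $q<2b_1<2b_2<1/(1-S)$, and put

$$B_i=1+\frac{1-2b_i(1-S)}{b_i+1}>1.$$

Take $2b_2$ so close to $1/(1-S)$ that $B_2^2<B_1$. By (6.1), $\log B_1<2/((q+1)(q+2))$, and hence $B_1S^{2/q}<1$. Fix $a\in(0,2/q)$ with $B_2^2/B_1<S^a$, and an integer $b_3\ge2+2q/a$.

Choose orthonormal vectors $e_1,\dots,e_4$ with $e_4=\mathbf e/\|\mathbf e\|$. Write

$$x=3\mathbf e+pe_1+se_2+ve_3+we_4+x',\qquad x'\perp e_1,\dots,e_4.$$

Let $R(s,w)=(\sqrt{w^2+4s^2}-w)/2$. This function is convex, nonnegative, positively homogeneous, nonincreasing in $w$, and smooth away from the origin. It vanishes exactly when $s=0$ and $w\ge0$. Define

$$\Psi=|p|^N+(|p|^m-s)_+^q+R(s,w)^{b_1}+R(s,v)^{b_2}+R(v,w)^{b_3}+\tfrac12\|x'\|^2.\tag{6.2}$$

All the exponents $N,m,q,b_i$ exceed $2$, so $\Psi$ is convex, semialgebraic and $C^2$. Its zero set is the ray $\{3\mathbf e+we_4:w\ge0\}\subset\mathcal K$. This ray, with $y=0$, is the solution set. Its distance from $(x,y)$ is at least $|v|$.

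**Part 2. The ordinary Newton step.** Put $\rho=p^m$, $\chi=\rho-s$ and $\kappa=\chi/\rho$. Consider the affine map

$$\ell(\kappa)=\frac1S\Big[\Big(1-\frac1{q-1}\Big)\kappa+S-1+\frac m{N-1}\Big].$$

Its slope lies in $(0,1)$ by (6.1). Bernoulli's inequality gives $\ell(0)>0$, and $m>2$ gives $\ell(1)<1$. So $\ell$ has an attracting fixed point $\kappa_*\in(0,1)$.

Let $\Omega$ be the set of all $z$ with

$$0<p<p_0,\qquad|\kappa-\kappa_*|<\iota,\qquad v>1,\qquad v^2\rho^{-a}<w<\rho^{-2/q},$$

$$\|x'\|<\rho^q,\qquad\|y\|<\rho^q,\qquad0<\mu<\rho^{2q-3}.$$

We will choose $\iota$ small and then $p_0$ small. Below, $o(1)$ is uniform on $\Omega$ as $p\to0$.

Describe a direction $d$ by its component $d'$ along $x'$ and by

$$P=d_p/p,\qquad X=(mp^{m-1}d_p-d_s)/\chi,\qquad W=d_w/w,\qquad V=d_v/v.$$

Then $\Sigma:=d_s/s=(mP-\kappa X)/(1-\kappa)$.

For $w\ge1$ and small $s$, $R(s,w)$ is $s^2/w$ times a smooth function of $s^2/w^2$ that equals $1$ at zero. So each partial derivative of $R(s,w)^b$ of order at most two equals that of $s^{2b}w^{-b}$ times $1+o(1)$. The first four terms of (6.2) have the sizes

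$$p^N,\qquad\chi^q,\qquad s^{2b_1}w^{-b_1},\qquad s^{2b_2}v^{-b_2}.\tag{6.3}$$

The second size is of exact order $p^{N+1}$, and the last two are $o(p^{N+1})$. Each size is at least $c\rho^{q+3}w^2$, because $2b_i<q+1$, $v<w$ and $w^{b_i+2}\le\rho^{-2}$.

Since $R(v,w)\le v^2/w<\rho^a$, the gradient and Hessian of the fifth term are $O(\rho^{2q})$.

The Newton direction $d$ of $\Psi$ is the stationary point of its quadratic Taylor model. Clearly $d'=-x'$. Differentiate the model with respect to $P,X,W,V$, and divide by the corresponding sizes in (6.3). After removing constant factors we obtain, up to $o(1)$ in every coefficient,

$$(N-1)P=-1,\quad(q-1)X=-1,\quad(b_1+1)W=1+2b_1\Sigma,\quad(b_2+1)V=1+2b_2\Sigma.\tag{6.4}$$

This system is triangular, with a uniformly bounded inverse. The map $(P,X,W,V)\mapsto(d_p,d_s,d_w,d_v)$ has norm $O(w)$. Hence

$$\|F'(x)^{-1}\|=O(\rho^{-q-3}),\qquad\|d\|=O(\rho^{-1}).\tag{6.5}$$

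By (6.4), the step $x\mapsto x+d$ multiplies $\rho$ by $S+o(1)$ and sends $\kappa$ to $\ell(\kappa)+o(1)$. At $\kappa=\kappa_*$ it therefore multiplies $s$ by $S+o(1)$. So $\Sigma=S-1+O(\iota)+o(1)$ on $\Omega$, and the step multiplies $w$ and $v$ by

$$B_1+O(\iota)+o(1)\quad\text{and}\quad B_2+O(\iota)+o(1).\tag{6.6}$$

**Part 3. The smoothing Newton step.** On $\Omega$ we have $v/w\to0$, so $x\in\mathbf e+\mathcal K$. Also $\|x\|^\beta=O(\rho^{-1})$ and $\mu^t\le\rho^{q+7}$. Assumption 6.1 gives

$$\|\phi-c_\phi y\|+\|\phi_x'\|+\mu\|\phi_\mu'\|=O(\rho^{q+6}),\qquad\|\phi_y'-c_\phi I\|=O(\rho^{q-1}).$$

As in Section 3, $|\Delta\mu|\le\mu$. The last two blocks of Step 2 read

$$\Delta x=d+F'(x)^{-1}\tilde y,\qquad\phi'_y\tilde y=-\phi_x'\Delta x+O(\rho^{q+6}).$$

By (6.5) this system has a unique solution, and

$$\Delta x=d+O(\rho^2),\qquad\tilde y=O(\rho^{q+5}).$$

The $x'$-component of $\tilde x$ equals that of $\tilde y$, so it is also $O(\rho^{q+5})$. The error $O(\rho^2)$ is negligible relative to $p,s,\chi,v$ and $w$. So the conclusions of Part 2 hold for $\tilde x$ as well.

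On $\Omega$ the dominant part of $H$ is $\partial\Psi/\partial s$, and

$$r=(1+o(1))\,q(\kappa\rho)^{q-1}.\tag{6.7}$$

In particular $\zeta=O(\rho^{2q-2})$. Recall that $\ell$ is a contraction, and that

$$B_2>1,\qquad B_1S^{2/q}<1,\qquad B_2^2/B_1<S^a.$$

So for small $\iota$, and then small $p_0$, the point $z+\Delta z$ lies in $\Omega$. By (6.7),

$$\tilde r/r\le S^{q-1}+O(\iota)+o(1)\le1/2.$$

The full step is therefore accepted, and by induction the iterates stay in $\Omega$. By (6.6), $v_k\to\infty$.

It remains to take $U$ to be the set of $(x,y)$ that satisfy the conditions defining $\Omega$ with $p>p_0/2$, and $\bar\mu=(p_0/2)^{m(2q-3)}$. The set $U$ is nonempty because $a<2/q$. This proves (a).

**Part 4. A compact solution set.** Absorb the coordinate $v$ into $x'$. For a large constant $A$ let

$$\omega(w)=A-w^2-2\sqrt{w^2+1/A},\qquad\Psi=|p|^N+(|p|^m-s)_+^q+R(s,\omega(w))^{b_1}+\tfrac12\|x'\|^2.$$

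Since $\omega$ is concave, $\Psi$ is convex. Its zero set is given by $p=s=0$, $x'=0$ and $\omega(w)\ge0$. This set is compact and contains $3\mathbf e$, so the solution set is nonempty and compact.

Put

$$c_1=1-2b_1(1-S)\in(0,1),\qquad w_*=\frac{c_1}{2-c_1},\qquad J=\Big(\frac{w_*}2,\frac{3w_*}2\Big).$$

In the definition of $\Omega$, replace the conditions on $v$ and $w$ by $|w|\in J$. There the third term of $\Psi$ is $s^{2b_1}g(w)$ times a smooth function of $(s^2,w)$ that equals $1$ at $s=0$. Here $g=\omega^{-b_1}$ and $g''>0$.

The estimates of Parts 2 and 3 carry over, with the last two equations of (6.4) replaced by

$$g''(w)\,d_w=-(1+2b_1\Sigma)\,g'(w).$$

Hence $\tilde w=w-c_1g'(w)/g''(w)+O(\iota)+o(1)$. As $A\to\infty$,

$$\frac{g'}{g''}=\frac{-\omega'}{(b_1+1)\omega'^2/\omega-\omega''}\longrightarrow w+\operatorname{sign}w\qquad\text{uniformly for }|w|\in\bar J.$$

The limit map $w\mapsto w-c_1(w+\operatorname{sign}w)$ is odd. On $\bar J$ it equals $-w_*+(1-c_1)(w-w_*)$. So it sends $\bar J$ into the open interval $-J$, and $-\bar J$ into $J$.

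Choose $A$ large, then $\iota$ small, and then $p_0$ small. The set $\Omega$ is again invariant, and $w_k$ alternates between $J$ and $-J$. This proves (b). □

**Remark 6.2.** Omitting the perturbation in Part 3, the proof shows that the undamped Newton method for $\nabla\Psi=0$ behaves in the same two ways on these convex semialgebraic functions.

## 7. Concluding remarks

For Algorithm 3.1, the exponent $1/2$ separates two regimes. If $t\le1/2$, the regularization is at least a fixed multiple of the residual. This keeps the iterates bounded, and it also rules out superlinear convergence to a nonzero solution. If $1/2<t\le1$ and $\sigma+8\gamma<1$, solvability does not give an accumulation point, and restarting from another point does not help.

In all our examples the residual tends to zero. In Theorem 6.1 every Newton step is accepted, and the residual at least halves at each step. A stopping test based only on $\|H\|$ therefore does not detect the failure.

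The functions in our examples are not analytic. We do not know whether the iterates for $t=1$ are bounded on every solvable monotone SOCCP with affine $F$.
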